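# Optimal Size-Consistent Estimation of Weighted Clustering from Sampled Nodes and Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compare snapshots of a dynamic network, one needs statistics that measure the underlying network and not the size of the snapshot. La Fond, Neville and Gallagher model a snapshot by sampling nodes and then messages, and they list the Barrat weighted clustering coefficient as consistent but slow to converge. We ask how much of this slowness is unavoidable. Suppose the network has $N$ nodes and degrees below $N^{1-\delta}$, a fraction $q$ of the nodes is sampled, and the weakest sampled edge expects about $\lambda$ messages. Unless the network is almost fully observed, the smallest error any statistic can achieve is, up to constant factors,
$$\exp\Big(-\Theta\big(\min\{\,q\log N,\ q\lambda\log N,\ \sqrt{\lambda\log N}\,\}\big)\Big).$$
The coefficient can therefore be measured when almost every node is missing and almost every edge between the remaining nodes is silent. The upper bound extends to every statistic defined by a bounded local exploration of the network.

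**Table I. Glossary of terms**

| Term | Meaning |
|---|---|
| $V^*,\ N,\ L$ | True node set, its size, and $L=\ln N$ |
| $P^*$ | True distribution of a message over unordered node pairs |
| $a_{ij},\ d_i$ | $a_{ij}=I[p^*_{ij}>0]$ and $d_i=\sum_j a_{ij}$ |
| $1/k$ | Lower bound on the nonzero entries of $P^*$ |
| $G=(V,W)$ | Observed snapshot, with $n$ nodes and $m$ messages |
| $q$ | Sampled fraction of the nodes, $n/N$ |
| $\lambda$ | Nominal message count on a weakest sampled edge, $m/(q^2k)$ |
| $\mathcal E$ | $\min\{qL,\ q\lambda L,\ \sqrt{\lambda L}\}$ |
| $\varepsilon^*(S)$ | Optimal worst-case error for the property $S$ |

## 1. Introduction

We consider the task of measuring clustering in a communication network from one time step of activity. A day of e-mail, for instance, shows only the people who were active that day, and only the relationships they happened to use. Both omissions destroy triangles. A quiet day can thus look like a change in the structure of the network.

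La Fond, Neville and Gallagher [7] formalized this with a two-stage sampling model. They call a statistic *size consistent* if it converges to the true value as the message count goes to infinity and the node sample exhausts the population. They show that the Barrat coefficient [1] has this property, but do not count it among the statistics that converge quickly, and they propose a replacement. Their analysis concerns the coefficient computed directly on the snapshot. We ask how many nodes and messages the *best* estimator of the same quantity needs.

Each sampling stage has been studied separately for simpler quantities.

Under message sampling, counting edges is the support size problem. Its sample complexity is of order $k/\log k$ [14], and Wu and Yang [15] found the optimal error. Our term $\sqrt{\lambda L}$ is their rate. Logarithmic gains also occur in predicting unseen species [10].

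Under sampling at a known rate $q$, errors of the form $N^{-\Theta(q)}$ arise in population recovery [9, 11], and a logarithmic threshold arises in profile estimation [5]. For node samples of graphs, Klusowski and Wu [6] and Bhattacharya, Das and Mukherjee [2] study motif counts when all edges between sampled nodes are seen. Algorithms for clustering coefficients assume more access: they query neighbors [12] or read the whole edge stream [3].

These results do not cover the Barrat coefficient. It is an average of ratios whose denominators depend on unboundedly many unseen neighbors. Each neighbor may be unseen for either of two reasons, and the probability of one of them is unknown. To our knowledge the optimal error has not been determined in this model.

Our contributions are:

- We construct an estimator with error $O(e^{-c\mathcal E})$ for every *probe statistic*. This class includes the Barrat and Watts–Strogatz coefficients. No upper bound on the edge weights is needed.
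- We prove a matching lower bound for the Barrat coefficient, so it is as hard as any probe statistic.
- We obtain a necessary and sufficient condition on the two sizes for the error to vanish.
- We show that a fixed message budget is best spent on a vanishing fraction of the nodes. This lowers the message threshold from $k/\log N$ to $k/\log^2N$.

## 2. Problem Definition and Data Model

Let $P^*$ be a probability distribution on the unordered pairs of $V^*$. The pairs with $p^*_{ij}>0$ are the edges of the true network. Following [7], a snapshot of size $(n,m)$ is generated as follows.

- Choose an $n$-element set $V\subseteq V^*$ uniformly at random.
- Let $Z$ be the total probability of the pairs inside $V$, and put $p_{ij}=p^*_{ij}/Z$ on these pairs.
- Draw $m$ independent messages from this distribution and record their counts $W$. If $Z=0$, there are no messages.

The mean of $Z$ is about $q^2$, which explains the definition of $\lambda$.

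The Barrat coefficient is $CB(P^*)=\frac1N\sum_i c_i$, where $c_i=0$ if $d_i\le1$, and otherwise
$$c_i=\sum_{j\ne l}\frac{p^*_{ij}}{\sum_u p^*_{iu}}\cdot\frac{a_{il}\,a_{jl}}{d_i-1}.\tag{1}$$
Symmetrizing in $j$ and $l$ gives the formula used in [7].

Fix $\delta\in(0,1)$ and $\alpha\in(0,\frac14]$, and let $N\le k\le N^{1/\delta}$. Let $\mathcal P_r$ be the class of networks in which every edge has $p^*_{ij}\ge1/k$ and every ball of radius $r$ has at most $N^{1-\delta}$ nodes. For the Barrat coefficient we use $r=1$, so the second condition only limits the maximum degree.

**Problem definition:** Given a property $S(P^*)$, find the infimum $\varepsilon^*(S)$ of the numbers $\varepsilon$ for which some statistic $\widehat S$ satisfies
$$\Pr\big(|\widehat S(G)-S(P^*)|>\varepsilon\big)\le\alpha\quad\text{for all }P^*\in\mathcal P_r .$$
The statistic may use $N,k,\delta,\alpha$ and its own randomness.

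Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\delta$, $\alpha$ and the number of steps $s$ defined below. We assume that $N$ is large in terms of these parameters. All $o(1)$ terms are uniform in $n$, $m$ and $k$.

## 3. Properties of the Test Statistic

### 3.1 Probe Statistics

**Definition 3.1.** An *$s$-step probe* starts at a node $i$ and performs $s$ steps, each of one of the following kinds.

- A *weighted move* takes a visited node $u$ and a set $X$ of visited nodes. It visits a neighbor $j\notin X$ of $u$, chosen with probability proportional to $p^*_{uj}$.
- A *uniform move* does the same, with $j$ uniform among these neighbors.
- A *test* asks whether two visited nodes are adjacent.

A fixed rule chooses each step from the record of earlier outcomes. A complete record $\gamma$ receives a score $\phi(\gamma)\in[0,1]$. If some move has no eligible neighbor, the score is $0$. The *probe statistic* is $S(P^*)=\frac1N\sum_iS_i$, where $S_i$ is the expected score from $i$. The probe has *radius* $r$ if, on every record, each visited node is reached from $i$ by a chain of at most $r$ moves.

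By (1), the Barrat coefficient is a probe statistic of radius 1. It makes a weighted move from $i$ to $j$, makes a uniform move from $i$ that avoids $j$, and tests the two endpoints. Two uniform moves give the Watts–Strogatz coefficient. Other examples are the mean clustering of neighbors, which is one of the Netsimile features discussed in [7], and the spectral moments of the random walk matrix.

### 3.2 Optimal Error

**Theorem 3.2 (Error of Probe Statistics).** *For every $s$-step probe statistic $S$ of radius $r$ and all sizes $n,m$, the optimal error over $\mathcal P_r$ satisfies*
$$\varepsilon^*(S)\le Ce^{-c\mathcal E}.$$

**Theorem 3.3 (Unavoidable Error of the Barrat Coefficient).** *If $q\le\frac12$ or $\lambda\le L$, then*
$$\varepsilon^*(CB)\ge ce^{-C\mathcal E}.$$
*This holds even for networks whose components have $O(L^3)$ nodes.*

We prove these theorems in Sections 4.2 and 5. The only case excluded from Theorem 3.3 has most nodes sampled and more than $\ln N$ messages expected on the weakest edge.

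For $\lambda\le1$, a weak neighbor is seen with probability of order $q\lambda$. Substituting this into the rate of [15] would suggest the exponent $\sqrt{q\lambda L}$. The true exponent is of larger order whenever $q\to0$ and $q\lambda L\to\infty$.

**Corollary 3.4 (Sizes Needed for Consistency).** *As $N\to\infty$, $\varepsilon^*(CB)\to0$ if and only if*
$$n\gg\frac N{\log N}\qquad\text{and}\qquad\frac mn\gg\frac k{N\log N}.$$

*Proof.* The conditions say that $qL\to\infty$ and $q\lambda L\to\infty$. Since $\lambda L\ge q\lambda L$, they are equivalent to $\mathcal E\to\infty$. Apply the two theorems, noting that $\mathcal E\ge L/2$ in the excluded case. $\square$

**Corollary 3.5 (Best Use of a Message Budget).** *Let $\mu=m/k\le1$ and*
$$\mathcal E^*=\min\{\mu^{1/2}L,\ \mu^{1/4}L^{3/4}\}.$$
*The minimum of $\varepsilon^*(CB)$ over $n$ lies between $ce^{-C\mathcal E^*}$ and $Ce^{-c\mathcal E^*}$.*

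*Proof.* We have $\mathcal E=\min\{qL,\ \min(\mu L,\sqrt{\mu L})/q\}$. Its maximum is $\mathcal E^*$, attained at $q=\mathcal E^*/L$. Rounding $n$ affects only the constants. $\square$

For example, $m=k$ messages give error $\exp(-\Theta(L^{1/2}))$ when all nodes are used. They give error $\exp(-\Theta(L^{3/4}))$ when drawn among $N/L^{1/4}$ nodes.

## 4. Network Statistics

### 4.1 The Conventional Statistic

**Claim 1.** *The worst-case bias of the snapshot coefficient $CB(G)$ does not vanish for any fixed $q\in(0,1]$ and $\lambda\in(0,\infty)$.*

Take $N/3$ disjoint triangles with equal weights and $k=N$, so that $CB(P^*)=1$. A sampled node scores 1 if both its partners are sampled and all three pairs receive a message. Otherwise it scores 0. There are $(1+o(1))q^2N$ sampled edges in probability, so the three counts are asymptotically independent Poisson variables with mean $\lambda$. Hence $E\,CB(G)\to q^2(1-e^{-\lambda})^3<1$. $\square$

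**Claim 2.** *Some limit on the degrees is necessary. Without one, $\varepsilon^*(CB)\ge\frac12-\frac1N$ whenever $q\le\frac12$ and $k\ge2N$.*

Join two hubs to all other nodes, with equal weights. The coefficient is $0$. Adding the edge between the hubs raises it to at least $1-2/N$. The two snapshots can be coupled to agree unless both hubs are sampled, which has probability at most $\frac14$. The two error probabilities of any test between these networks therefore sum to at least $\frac34>2\alpha$. $\square$

### 4.2 Proposed Size Consistent Statistic

We build an analytic curve $F_i(z)$ whose value at $z=1$ is close to $S_i$ and whose values near $z=0$ have bounded unbiased estimates. We then extrapolate. The general plan resembles simulation-extrapolation [4], and continuation on a disc is used in [9, 11]. The new ingredient is a single curve that undoes both sampling stages at the optimal cost.

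**An independent model.** We first work in a simpler model with parameters $q$ and $\lambda$. Each node $u$ is sampled independently with probability $q$, with indicator $\xi_u$. Each pair has a rate $x_{uv}\in\{0\}\cup[\lambda,\infty)$, proportional to $p^*_{uv}$ with an unknown constant. There are $s$ independent batches of counts, and in each batch the counts $w_{uv}$ are independent Poisson variables with means $x_{uv}$. A count is observed if both its nodes are sampled.

Assume that $\lambda\le L$ and $\mathcal E\ge1$. Put
$$T=\sqrt{L/\lambda},\qquad R=500\max(1,1/\lambda),\qquad\eta=\min\Big\{\frac q{1000\,sR},\ \frac1{2T}\Big\}.$$
Then
$$T\ge1,\qquad\lambda T=\sqrt{\lambda L}\ge1,\qquad q\ge1/L,\qquad\eta L\ge c\,\mathcal E.\tag2$$
Let $\mathbb D=\{z:|z-1|\le1\}$ and write $\sigma=\operatorname{Re}z$. On $\mathbb D$ we have $|z|^2\le2\sigma\le4$.

**Extrapolation.**

**Lemma 4.1.** *Let $z_\ell=\frac\eta2(1+\ell/M)$ for $\ell=1,\dots,M$. There are real numbers $\beta_\ell$ with $\sum_\ell|\beta_\ell|\le(8e)^M$ such that every entire function $H$ satisfies*
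$$\Big|H(1)-\sum_\ell\beta_\ell H(z_\ell)\Big|\le e^{-M\eta/2}\max_{\mathbb D}|H|.$$

*Proof.* Put $\zeta_\ell=1-z_\ell$ and
$$\mathcal B(\zeta)=\prod_\ell\frac{\zeta-\zeta_\ell}{1-\zeta_\ell\zeta},\qquad\beta_\ell=-\frac{\mathcal B(0)}{\zeta_\ell\,\mathcal B'(\zeta_\ell)}.$$
The residue theorem gives
$$H(1)-\sum_\ell\beta_\ell H(z_\ell)=\frac{\mathcal B(0)}{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{H(1-\zeta)}{\zeta\,\mathcal B(\zeta)}\,d\zeta .$$
The error bound follows because $|\mathcal B|=1$ on the circle and $|\mathcal B(0)|=\prod\zeta_\ell\le e^{-M\eta/2}$.

Since $1-\zeta_\ell\zeta_{\ell'}\le2\eta$, we have $|\mathcal B'(\zeta_\ell)|\ge(\ell-1)!\,(M-\ell)!/(4M)^{M-1}$. Also $|\mathcal B(0)|\le\zeta_\ell$. Summing over $\ell$ gives $\sum|\beta_\ell|\le(8M)^{M-1}/(M-1)!\le(8e)^M$. $\square$

**The factor for a competing neighbor.** A move selects $j$ when no other neighbor comes first. We therefore need to estimate products of arbitrarily many factors $e^{-\theta x}$, most of which belong to unsampled nodes. For $0<\theta\le T$, put $\vartheta=\min(\theta,R)$ and $\kappa=\min(\vartheta,1)/500$, and define
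$$g_\theta(z,x)=\frac{\kappa+\vartheta z\,e^{-(\kappa+\vartheta z)x}}{\kappa+\vartheta z},\qquad f_\theta(z,x)=(1-z^4)\,g_\theta(z,x)+z^4e^{-\theta zx}.\tag3$$
Thus $f_\theta(1,x)=e^{-\theta x}$ and $f_\theta(z,0)=1$.

**Lemma 4.2.** *The function $f_\theta$ is entire in $z$ and has the following properties.*

*(a) For $z\in\mathbb D$ and $x\ge\lambda$, $\ |f_\theta(z,x)|\le1-\frac\sigma{18}\min(1,\theta x)$.*

*(b) For $0<z\le\eta$, there is a function $\widehat f_\theta(z,w)$ whose mean is $f_\theta(z,x)$ when $w$ is Poisson with mean $x$. It satisfies $\widehat f_\theta(z,0)=1$ and*
$$1-q/s\ \le\ \widehat f_\theta(z,w)\ \le\ 1-z^4\big(1-(1-\theta z)^w\big).$$

*Proof.* Let $Y$ be exponential with mean 1. Direct integration gives
$$g_\theta(z,x)=E\exp\big(-\vartheta z\min(x,Y/\kappa)\big),\tag4$$
so $g_\theta$ and $f_\theta$ are entire.

(a) We may assume $\sigma>0$. Put $b=\min(1,\theta x)$. Since $Rx\ge500$, we also have $b=\min(1,\vartheta x)$. On the event $Y\ge1$, we have $\vartheta\min(x,Y/\kappa)\ge b$. As $\sigma b\le2$, equation (4) gives
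$$|g_\theta|\le1-e^{-1}(1-e^{-\sigma b})\le1-\sigma b/9 .$$
It also gives
$$|g_\theta-e^{-\vartheta zx}|\le2\kappa\int_0^xe^{-\vartheta\sigma u}\,du\le\frac2{500}\min(\vartheta x,1/\sigma)\le\frac{4b}{500\,\sigma}.$$
If $\vartheta\ne\theta$, then $b=1$ and $|e^{-\vartheta zx}-e^{-\theta zx}|\le2e^{-500\sigma}\le2/(500\sigma)$. Using $|z|^4\le4\sigma^2$, we get in all cases
$$|f_\theta-g_\theta|=|z|^4\,|g_\theta-e^{-\theta zx}|\le24\sigma b/500\le\sigma b/18 .$$

(b) By (3), $f_\theta$ is a convex combination of $1$, $e^{-(\kappa+\vartheta z)x}$ and $e^{-\theta zx}$. Both $\kappa+\vartheta z$ and $\theta z$ are at most $\frac12$. The last two terms have total weight at most
$$\vartheta z/\kappa+z^4\le500R\eta+\eta\le q/s .$$
Replace each $e^{-\tau x}$ by its unbiased estimate $(1-\tau)^w\in[0,1]$. $\square$

**The curve.** We now give each possible outcome of a step a complex weight $K_z$. For a move from $u$ that avoids $X$, let $J=V^*\setminus(X\cup\{u\})$ and $x_l=x_{ul}$. For $j\in J$, define
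$$K_z(j)=\int_0^Tx_je^{-\theta zx_j}\prod_{l\in J\setminus\{j\}}f_\theta(z,x_l)\,d\theta\qquad\text{(weighted move)},$$
$$K_z(j)=\int_0^1(1-e^{-Tzx_j})\prod_{l\in J\setminus\{j\}}\big(1-v+vf_T(z,x_l)\big)\,dv\qquad\text{(uniform move)}.$$
For a test of a pair with rate $x$, put $K_z(\text{yes})=1-e^{-Tzx}$ and $K_z(\text{no})=e^{-Tzx}$.

Let $F_i(z)$ be the sum, over complete records $\gamma$ starting at $i$, of $\phi(\gamma)$ times the product of the weights of the $s$ outcomes. It is an entire function.

**Lemma 4.3.** *We have $|F_i(1)-S_i|\le2se^{-\lambda T}$, and $|z^{4s}F_i(z)|\le320^s$ on $\mathbb D$.*

*Proof.* If a move has no eligible neighbor, all its weights vanish, as do the true probabilities. Otherwise, at $z=1$ a weighted move has weights $(x_j/\Sigma)(1-e^{-T\Sigma})$, where $\Sigma=\sum_{l\in J}x_l\ge\lambda$.

For a uniform move, order $J$ by independent uniform priorities and mark each $l$ independently with probability $1-e^{-Tx_l}$. Then $K_1(j)$ is the probability that $j$ is the first marked node. The first eligible neighbor is uniformly distributed, and it is marked with probability at least $1-e^{-\lambda T}$.

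So for both moves, and also for a test, $K_1$ is a subprobability within $\ell^1$ distance $2e^{-\lambda T}$ of the true step. Replacing the steps one at a time proves the first bound.

Now let $z\in\mathbb D\setminus\{0\}$. For a weighted move, put $U(\theta)=\sum_{l\in J}(1-e^{-\theta\sigma x_l})$. Each summand is at most $1$ and at most $2\min(1,\theta x_l)$. Lemma 4.2(a) gives
$$\sum_j|K_z(j)|\le\frac1\sigma\int_0^TU'(\theta)\,e^{-\sigma(U(\theta)-1)/36}\,d\theta\le\frac{40}{\sigma^2}.$$
For a uniform move with $d$ eligible neighbors, the same lemma and $\lambda T\ge1$ give
$$\sum_j|K_z(j)|\le2d\int_0^1(1-v\sigma/18)^{d-1}dv\le\frac{36}\sigma .$$
For a test the sum is at most 3. Each of these bounds is at most $80/\sigma^2\le320/|z|^4$. Summing over the outcomes from the last step to the first proves the second bound. $\square$

**Estimating the curve.**

**Lemma 4.4.** *For $0<z\le\eta$, there is an unbiased estimate $\widehat F_i(z)$ of $F_i(z)$, computed from the observed data, with*
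$$0\le\widehat F_i(z)\le q^{-s-1}(e/z^5)^s .$$
*It depends only on the indicators and counts inside the ball of radius $r$ around $i$.*

*Proof.* Fix a record $\gamma$ with visited set $Q$, and fix the integration variables $\omega$ of its moves. The integrand is a product of factors, each depending on one rate. Within one step, different factors involve different pairs. Estimate the factors of each step from that step's own batch, by the substitutions
$$e^{-\tau x}\mapsto(1-\tau)^w,\qquad xe^{-\tau x}\mapsto w(1-\tau)^{w-1},\qquad f_\theta\mapsto\widehat f_\theta .$$
The estimated factors are nonnegative, independent and unbiased.

Let $h_Q$ be the product of those on pairs inside $Q$. For $l\notin Q$, let $h_l$ be the product of those on pairs joining $l$ to $Q$. There are at most $s$ of the latter, each in $[1-q/s,1]$, so $h_l\in[1-q,1]$. Define
$$\widehat F_i(z)=\sum_\gamma\phi(\gamma)\int h_Q\prod_{u\in Q}\frac{\xi_u}q\ \prod_{l\notin Q}\Big(1-\frac{\xi_l}q(1-h_l)\Big)\,d\omega.\tag5$$
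This uses only observed counts. Averaging over the indicators and then over the counts gives $F_i(z)$.

A term of (5) vanishes unless every move follows an edge. Also $h_l=1$ unless $l$ is a neighbor of the origin of some move. This proves locality.

Each factor in the last product of (5) lies in $[0,1]$, and it is at most $h_l$ when $l$ is sampled. Hence $\widehat F_i(z)$ is at most $q^{-s-1}$ times a sum, over records within the sample, of products of estimated weights $\widehat K_z$ computed on the sampled nodes alone. It remains to bound the total estimated weight of one step.

For a weighted move, put $U(\theta)=\sum_l(1-(1-\theta z)^{w_l})$, where $l$ runs over the sampled nodes of $J$. Lemma 4.2(b) gives
$$\sum_j\widehat K_z(j)\le\frac1z\int_0^TU'(\theta)\,e^{-z^4(U(\theta)-1)}d\theta\le\frac e{z^5}.$$
For a uniform move, let $d$ of these nodes have positive counts. Each has $\widehat f_T\le1-z^5$, since $T\ge1$. The total is then at most $d\int_0^1(1-vz^5)^{d-1}dv\le z^{-5}$. For a test the total is 1. $\square$

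**The statistic.** Take $M=\lfloor\delta L/20\rfloor$ in Lemma 4.1 and define
$$\widehat S=\frac1N\sum_i\widehat S_i,\qquad\widehat S_i=\sum_{\ell=1}^M\beta_\ell\,z_\ell^{4s}\,\widehat F_i(z_\ell).\tag6$$

**Lemma 4.5.** *In the independent model, for every $P^*\in\mathcal P_r$,*
$$\Pr\big(|\widehat S-S(P^*)|>Ce^{-c\mathcal E}\big)\le N^{-\delta/4}.$$

*Proof.* Apply Lemma 4.1 to $z^{4s}F_i(z)$. By Lemma 4.3 and (2), the bias is at most
$$320^se^{-M\eta/2}+2se^{-\lambda T}\le Ce^{-c\mathcal E}.$$
By Lemma 4.4 and (2), $|\widehat S_i|\le L^C(8e)^M\le L^CN^{\delta/6}$.

We use the variance drop inequality (see [8]). If several functions of independent variables are such that each variable enters at most $\Delta$ of them, then the variance of their sum is at most $\Delta$ times the sum of their variances. To see this, note that each nonconstant component of the orthogonal Hoeffding decomposition occurs in at most $\Delta$ of the functions, and apply Cauchy–Schwarz.

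By locality we may take $\Delta=N^{1-\delta}$. So $\operatorname{Var}\widehat S\le L^CN^{-2\delta/3}\le N^{-\delta/2}$. Apply Chebyshev's inequality at distance $N^{-\delta/8}$, which is at most $e^{-\delta\mathcal E/8}$. $\square$

**Returning to fixed sizes.** In the model of Section 2, the message rate depends on the node sample through $Z$. We handle this dependence by randomizing the scale.

*Proof of Theorem 3.2.* Put $q_0=q/2$ and $\lambda_0=\min\{L,\ \alpha\lambda/(2e^2s)\}$. The exponent $\mathcal E_0$ of these parameters is at least $c\mathcal E$. If $\mathcal E_0<1$, the theorem is trivial. Otherwise $n\ge N/L$ and $m=\lambda q^2k\ge N/L^2$.

Process the snapshot as follows.

1. Draw $n'$ from the binomial distribution with parameters $N,q_0$. Keep a uniformly random $n'$-element subset $V'$ of $V$.
2. Draw $U$ uniformly from $[1,2]$, and then $m'$ from the Poisson distribution with mean $me^{-U}$. Keep $m'$ of the $m$ messages at random.
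3. Discard the messages not inside $V'$. Assign each remaining message to one of $s$ batches uniformly at random.
4. Compute (6) with parameters $q_0,\lambda_0$.

The events $n'>n$ and $m'>m$ have probability $o(1)$, and on them we output $0$. For the analysis, imagine that the extra nodes or messages are supplied instead.

Then $V'$ contains each node independently with probability $q_0$. Given $V$, $V'$ and $U$, the batch counts are independent Poisson variables with means $\tau p^*_{uv}/s$, where $\tau=me^{-U}/Z$. If $Z=0$, there are no edges inside $V$, and we define $\tau$ using $Z=1/k$.

By Markov's inequality, $1/k\le Z\le2q^2/\alpha$ with probability at least $1-\alpha/2$. On this event $\ln\tau$ lies in a fixed interval $\mathcal I$ of length $O(L)$. Throughout $\mathcal I$, all nonzero means are at least $\lambda_0$.

Let $\psi(V',\tau)$ be the conditional probability of the event in Lemma 4.5 in the independent model at scale $\tau$. Given $V$ and $V'$, the variable $\ln\tau$ has density at most 1. The total failure probability is therefore at most
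$$\frac\alpha2+o(1)+\int_{\mathcal I}E\,\psi(V',e^u)\,du\le\frac\alpha2+o(1)+O(L)\,N^{-\delta/4}\le\alpha.\qquad\square$$

## 5. Limits on Every Statistic

We now prove Theorem 3.3, and assume its hypothesis throughout. We construct pairs of random networks that have different coefficients but nearly identical snapshots.

### 5.1 Preliminaries

We describe a network by weights $y_{uv}\in\{0\}\cup[1,\infty)$ and take $P^*$ proportional to $y$. If the total weight is at most $k$, every edge has probability at least $1/k$.

Each construction contains a *ballast* of $\lfloor N/4\rfloor$ disjoint edges of weight $2k/N$. The ballast uses at most half of the nodes and half of the allowed weight. Unused nodes are isolated.

Put $\bar\lambda=\max(8\lambda,1/L)$. In the *Poisson experiment*, the observer sees $V$ and independent Poisson counts with means $\bar\lambda y_{uv}$ on the pairs inside $V$.

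**Lemma 5.1.** *If $q\ge1/L$, the snapshot can be simulated from the Poisson experiment up to total variation distance $o(1)$.*

*Proof.* The events that different ballast edges lie inside $V$ are negatively correlated. By Chebyshev's inequality, at least $q^2N/8$ of them occur with probability $1-o(1)$. The expected number of messages is then at least
$$\bar\lambda q^2k/4\ge\max\{2m,\ N/(4L^3)\}.$$
So there are at least $m$ messages with probability $1-o(1)$. Keep $m$ of them at random. $\square$

**Lemma 5.2.** *(a) We have $\varepsilon^*(CB)\ge N^{-2}$.*

*(b) Suppose two random networks lie in the class with probability $1-o(1)$, and their snapshots are at total variation distance $o(1)$. Suppose their coefficients have variance $O(1/N)$ and means at least $g$ apart, where $0<g\le1$. Then $\varepsilon^*(CB)\ge g^6/4$.*

*Proof.* (a) Add to the ballast a triangle of unit weights with a pendant edge of weight $1$ or $1+\epsilon$, where $\epsilon=1/(32L)$. The node of degree 3 has $c_i=1/3$ or $c_i=1/(3+\epsilon)$. The two coefficients therefore differ by more than $2N^{-2}$.

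If $q\le\frac12$, the pendant edge lies inside $V$ with probability at most $\frac14$. Otherwise $\lambda\le L$, and its two Poisson laws are at distance at most $\bar\lambda\epsilon\le\frac14$. In both cases the snapshots are at distance at most $\frac14+o(1)$. Conclude as in Claim 2.

(b) If $g<N^{-1/3}$, use (a). Otherwise each coefficient is within $g/4$ of its mean with probability $1-o(1)$. A statistic with error below $g/4$ would give a test whose error probabilities sum to at most $2\alpha+o(1)$. That sum must be at least $1-o(1)$. $\square$

**Lemma 5.3.** *Let $K,K'$ be nonnegative integer random variables and let $M\ge20\Lambda$ be an integer. Suppose $E\binom Kj$ and $E\binom{K'}j$ are at most $\Lambda^j/j!$ for all $j$, and are equal for $j\le M$. Then the laws of $K$ and $K'$ are at total variation distance at most $e^{-M}$.*

*Proof.* By inclusion–exclusion, $\Pr(K=w)=\sum_j(-1)^{j-w}\binom jwE\binom Kj$. The distance is therefore at most
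$$\sum_{j>M}\frac{(2\Lambda)^j}{j!}\le\sum_{j>M}(e/10)^j\le e^{-M}.\qquad\square$$

We will obtain pairs of laws from signed measures. If a signed measure has total mass 0 and total variation at most 1, add the same multiple of the point mass at $0$ to its positive and negative parts, so that both become probability measures. We call these its *associated laws*. Their difference is the original measure.

### 5.2 Silent Edges

The next argument adapts the support size lower bound of Wu and Yang [15].

**Lemma 5.4.** *If $q\ge1/L$ and $\lambda\le L$, then $\varepsilon^*(CB)\ge ce^{-C\sqrt{\lambda L}}$.*

*Proof.* Put $M=\lceil340L\rceil$. Let $x_0,\dots,x_M$ be the extremal points of the Chebyshev polynomial of degree $M$ on $[2\bar\lambda,2\bar\lambda+L]$. Let $\ell_j$ be the Lagrange coefficients for evaluating at $0$ from these points. Their signs alternate, so interpolating the Chebyshev polynomial gives
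$$\Gamma:=\sum_j|\ell_j|=\cosh\big(M\operatorname{arcosh}(1+4\bar\lambda/L)\big)\le e^{M\sqrt{8\bar\lambda/L}}\le Ce^{C\sqrt{\lambda L}}.$$
The signed measure $\nu_0$ with mass $1$ at $0$ and mass $-\ell_j$ at $x_j$ annihilates polynomials of degree at most $M$. Define $\nu$ by
$$\int p\,d\nu=\frac1{4\Gamma}\int\bar\lambda\,\frac{p(x)-p(\bar\lambda)}{\bar\lambda-x}\,d\nu_0(x).$$
It annihilates the same polynomials and is supported on $\{0\}\cup[\bar\lambda,2\bar\lambda+L]$. Its mass at $0$ is $1/(4\Gamma)$. Since $x_j\ge2\bar\lambda$ and $\Gamma\ge1$, we have $\int d|\nu|\le1$ and $\int x\,d|\nu|\le\bar\lambda$.

Take $\lfloor N/8\rfloor$ disjoint two-edge paths with unit weights. Close each path with an edge of weight $X/\bar\lambda$, where the variables $X$ are independent and follow one of the two laws associated with $\nu$. These components have expected total weight at most $3N/8$, and each weight is at most $2+L^2$. So the network lies in the class with probability $1-o(1)$.

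A component contributes $3/N$ to $CB$ if $X>0$, and $0$ otherwise. The two means therefore differ by at least $1/(12\Gamma)$, and the variances are $O(1/N)$.

The count on a closing edge has binomial moments $EX^j/j!$, and $X\le17L$. By Lemma 5.3, its two laws are at distance at most $e^{-M}$. Sum over the components and apply Lemmas 5.1 and 5.2. $\square$

### 5.3 Unseen Neighbors

**Lemma 5.5.** *We have $\varepsilon^*(CB)\ge ce^{-Cq\min(1,\lambda)L}$.*

*Proof.* If $\lambda\ge1$ or $q<1/L$, show the observer all weights inside $V$ and put $p_0=1$. Otherwise use the Poisson experiment and put $p_0=1-e^{-\bar\lambda}$. In both cases the observer can simulate the snapshot up to distance $o(1)$, and sees each unit edge inside $V$ independently with probability $p_0$.

Put $\bar q=\max(q,1/L)$ and $\rho=\max(2\bar qp_0,1/L)$. Then
$$\rho L\le2+16\,q\min(1,\lambda)L,$$
so it suffices to prove $\varepsilon^*(CB)\ge ce^{-C\rho L}$. If $\rho>1/40$, this follows from Lemma 5.2(a). Otherwise put
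$$J=\lfloor1/(20\rho)\rfloor\ge2,\qquad t=2\lceil L/J\rceil .$$
Then $t\le82\rho L$, $\ tJ\ge2L$ and $tJ^2\le L^2$.

*Two degree distributions.* We use a variant of Špalek's dual polynomial for OR [13]. On the set $\Omega=\{0,1,4,\dots,J^2\}\cup\{2,3\}$, take the divided difference weights
$$\nu_0(D)=\prod_{D'\in\Omega\setminus\{D\}}(D-D')^{-1}.$$
They annihilate polynomials of degree at most $J+1$. For $1\le l\le J$,
$$\Big|\frac{\nu_0(l^2)}{\nu_0(0)}\Big|=\frac{12}{|l^2-2|\,|l^2-3|}\cdot\frac{(J!)^2}{(J-l)!\,(J+l)!}\le\frac{12}{|l^2-2|\,|l^2-3|}.$$
For $D\in\{2,3\}$ the ratio is at most $3\prod_{l=1}^J|1-D/l^2|^{-1}$, which is bounded uniformly in $J$. Normalize so that $\sum|\nu_0(D)|=1$. Then, for an absolute constant $a\in(0,\frac14)$,
$$|\nu_0(0)|\ge2a,\qquad\sum_DD\,|\nu_0(D)|\le1/a .$$

Let $\Phi(u)=\sum_D\nu_0(D)u^D$, and define $\nu$ by
$$\sum_D\nu(D)u^D=\frac a{2t}\,\Phi(u)^t .$$
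The right side vanishes to order greater than $tJ$ at $u=1$. The laws associated with $\nu$ therefore have equal moments up to order $tJ$. They are supported on $\{0,\dots,tJ^2\}$ and have means at most $\frac12$. Since $t$ is even and $|\Phi|\ge a$ on $[0,a]$,
$$\sum_D\frac{2\,\nu(D)}{(D+1)(D+2)}=\frac a{2t}\int_0^12(1-u)\,\Phi(u)^t\,du\ge\frac{a^{t+2}}{2t}.\tag7$$

*The networks.* Put $B=\lceil L^3\rceil$ and form $\lfloor N/(8B)\rfloor$ blocks. Each block has $B$ disjoint triangles and a pool of $B$ further nodes. One corner of each triangle is its *center*. Independently for each center, draw $D$ from the chosen law and join the center to a uniformly random $D$-element subset of its pool. All these edges have weight 1.

The blocks have expected total weight at most $7N/16$, and $D\le L^2$. So the network lies in the class with probability $1-o(1)$.

Pool nodes have $c_i=0$, centers have $c_i=2/((D+1)(D+2))$, and the other corners have $c_i=1$. By (7), the two means of $CB$ differ by at least $e^{-Ct}$. The variances are $O(1/N)$.

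*The observations.* By the hypergeometric Chernoff bound, with probability $1-o(1)$ every pool has at most $2\bar qB$ sampled nodes. Condition on such a set $V$. The observations at different centers are then independent.

Consider a sampled center whose pool has $B'$ sampled nodes, and let $K$ be the number of its pool edges that are seen. Given $K$, the rest of its observation has a law that does not depend on $D$. Moreover,
$$E\Big[\binom Kj\Bigm|D\Big]=\binom Dj\,p_0^j\,\frac{\binom{B'}j}{\binom Bj}\le\frac{(\rho\,tJ^2)^j}{j!}$$
for $j\le B$, and the higher binomial moments vanish. The middle expression is a polynomial in $D$ of degree at most $j$.

Since $\rho J\le1/20$, Lemma 5.3 applies with $M=tJ$. The distance at one center is at most $e^{-2L}=N^{-2}$, so the total distance is $o(1)$. Lemma 5.2(b) completes the proof. $\square$

*Proof of Theorem 3.3.* If $\mathcal E=q\min(1,\lambda)L$, use Lemma 5.5. Otherwise $\mathcal E=\sqrt{\lambda L}<q\min(1,\lambda)L$. This forces $\lambda<L$. Since $\min(1,\lambda)\le\sqrt\lambda$, it also forces $q>L^{-1/2}$. So Lemma 5.4 applies. All the constructions have components of at most $4\lceil L^3\rceil$ nodes. $\square$

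## 6. Anomaly Detection Process

The proposed statistic allows time steps of different sizes to be compared. For each snapshot $G_t$, carry out the four steps in the proof of Theorem 3.2 to obtain $\widehat S_t$. Attach to it the margin $\varepsilon_t=Ce^{-c\mathcal E_t}$ determined by its own node and message counts. Flag time $t$ if
$$|\widehat S_t-\widehat S_{t-1}|>\varepsilon_t+\varepsilon_{t-1}.$$

If the true value has not changed, a flag is raised with probability at most $2\alpha$. This holds for any two sizes, even if the rest of the network has changed within the class. A change larger than $2(\varepsilon_t+\varepsilon_{t-1})$ is flagged with probability at least $1-2\alpha$. Both statements follow from a union bound.

For the Barrat coefficient, Theorem 3.3 shows that a single-snapshot margin valid over the whole class can be improved only in its constants. The sum (5) then runs only over triangles of the observed graph.

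## 7. Conclusions

We have determined the optimal error for the Barrat coefficient under node and message sampling, up to constants in the exponent. The snapshot coefficient remains biased at every fixed sampling rate. The best statistic needs only slightly more than $N/\log N$ nodes and $k/\log^2N$ messages. The same sizes suffice for every probe statistic.

The results are asymptotic. We have not tuned the constants or run experiments, and the estimator as written is not intended for networks of practical size. Finding the exact constants in the three regimes of $\mathcal E$, and a version that does not need to know $k$, are the next steps toward practical use.
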